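# Second-Order Information Does Not Help on σ-Nice Losses: Optimal Bandit Regret and Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A possibly non-convex function is σ-nice if, at every scale, its local average is strongly convex near a minimizer that moves little between scales. Hazan et al. [9] minimize such functions by graduated first-order descent. Liu et al. [13] proposed an Online Newton Step with estimated gradients for them and announced $O(\sqrt T)$ bandit regret in the Lipschitz case. We show that no algorithm achieves this, and we determine the optimal rates. For a fixed $L$-Lipschitz σ-nice loss observed with noise, the minimax regret is $\Theta(L\sqrt{d/\sigma}\,T^{3/4})$ whenever $d^2/\sigma^2\le T\le e^d$. For adversarial losses it is $\tilde\Theta(T^{(d+1)/(d+2)})$ in every fixed dimension $d\ge2$. Even with exact derivatives of every order, $\tilde\Theta(L^4/(\sigma\varepsilon)^2)$ queries are needed to reach accuracy $\varepsilon$ once the dimension is logarithmic. In the smooth case the query complexity is quadratic in the condition number. For a fixed loss, a first-order method attains these rates.

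## 1 Introduction

In bandit optimization a learner plays $T$ points in sequence and sees only the loss of each point it plays. Flaxman et al. [5] observed that one value at a randomly perturbed point gives an unbiased gradient of a smoothed loss. Combined with Online Gradient Descent [21], this yields regret of order $T^{3/4}$ for Lipschitz convex losses.

For convex losses, second-order algorithms improve on first-order ones. With full information, Online Newton Step [8] has logarithmic regret on exp-concave losses. With bandit feedback, Newton-type methods now reach $\tilde O(d^{3/2}\sqrt T)$ on all bounded convex losses [2].

Smoothing is also useful without convexity, because it removes local minima. Hazan, Levy and Shalev-Shwartz [9] formalized this with σ-nice functions. They minimize them with $\tilde O(1/(\sigma^2\varepsilon^2))$ gradients or $\tilde O(d^2/(\sigma^2\varepsilon^4))$ noisy values, and they leave open whether second-order or other methods are faster. Liu et al. [13] brought the class into online learning. For their algorithm ONSEG they announced regret $O(T^{2/3})$ on bounded σ-nice losses and $O(\sqrt T)$ on Lipschitz ones. However, their bounds contain a term $(5d/\alpha)\log T$, where $\alpha$ is proportional to the squared smoothing radius. At the prescribed radii this term is at least linear in $T$.

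It therefore remained open whether second-order information helps on σ-nice losses. We answer the question with lower bounds that hold for all randomized algorithms. Below, $L$ is the Lipschitz constant and $\beta\le\infty$ is the smoothness constant.

1. **Stochastic bandit feedback (Theorems 1 and 2).** For $d^2/\sigma^2\le T\le e^d$, the minimax regret is, up to absolute constants,
$$\min\Big\{L\sqrt{d/\sigma}\;T^{3/4},\ \ (\beta/\sigma)\,d\sqrt T\Big\}.$$
In particular, the $d^2/(\sigma^2\varepsilon^4)$ rate of [9] is optimal. For $\beta=\infty$, fixed $d$ and $T\to\infty$, the regret exponent is $3/4-\Theta(1/d)$.
2. **Adversarial bandit feedback (Theorem 3).** In the model of [13], the minimax regret is $\tilde\Theta(T^{(d+1)/(d+2)})$ for each $d\ge2$, as for arbitrary Lipschitz losses. Neither announced rate can follow from σ-niceness.
3. **Exact derivatives of every order (Theorems 1 and 4).** Up to logarithmic factors, the query complexity is $L^4/(\sigma\varepsilon)^2$ for Lipschitz functions and $(\beta/\sigma)^2\log(1/\varepsilon)$ for smooth ones. Logarithmic dimension suffices. There is no analogue of cutting planes, of acceleration, or of superlinear Newton convergence.

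The proofs use two constructions. The first hides the minimum in a well at the bottom of a tube so thin that coarse smoothing does not notice it. The second builds the noise of a stochastic problem into the objective itself. This noise disappears under smoothing, yet it defeats an oracle that returns all derivatives exactly.

Section 2 fixes the notation and the models. Section 3 gives the algorithm and the upper bounds, and Section 4 gives the lower bounds. Section 5 discusses earlier work and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations and Symbols

Norms are Euclidean for vectors and operator norms for higher derivatives. The letters $c,C$ denote positive absolute constants that may change between occurrences. Table 1 collects the main symbols.

**Table 1.** Main symbols.

| Notation | Definition |
|---|---|
| $B(x,r)$, $\mathbb B$ | closed ball; the feasible set $B(0,1)\subset\mathbb R^d$ |
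| $V_i$ | volume of the unit ball of $\mathbb R^i$ |
| $S_\delta f(x)$ | $\mathbb E f(x+\delta w)$, with $w$ uniform in $\mathbb B$ |
| $\omega(\delta)$ | $\min\{L\delta,\beta\delta^2\}$ |
| $\rho_T$ | $(d^2/(\sigma^2T))^{1/4}$ |
| excess loss of $x$ | $f(x)-\min_{\mathbb B}f$ |

### 2.2 Bandit Optimization of σ-Nice Losses

**Definition** ([9]). A continuous $f:\mathbb R^d\to\mathbb R$ is *σ-nice* on a closed convex set $K$ if, for every $\delta>0$ and every minimizer $x^*_\delta$ of $S_\delta f$ over $K$:

- some minimizer of $S_{\delta/2}f$ over $K$ is within $\delta/2$ of $x^*_\delta$, and
- $S_\delta f$ is σ-strongly convex on $B(x^*_\delta,3\delta)$.

Throughout, $0<5\sigma\le L\le1$ and $L\le\beta\le\infty$. The class $\mathcal F(L,\beta)$ consists of the functions that, on $\mathbb B$, are σ-nice, $L$-Lipschitz and bounded by 1 in absolute value, and whose minimizers lie in $\frac1{10}\mathbb B$. If $\beta<\infty$, the gradient must also be $\beta$-Lipschitz on $\mathbb B$. The condition on the minimizers keeps the algorithm's queries feasible, and it only strengthens the lower bounds.

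We consider three models.

- *Stochastic bandit.* The learner plays $x_t\in\mathbb B$ and sees $f(x_t)+\xi_t$. The $\xi_t$ are independent, centered and 1-sub-Gaussian. The regret is the expected sum of the excess losses.
- *Adversarial bandit.* Losses $f_1,\dots,f_T\in\mathcal F(L,\infty)$ are fixed in advance and the learner sees $f_t(x_t)$. The regret is $\mathbb E\sum_tf_t(x_t)-\min_{x\in\mathbb B}\sum_tf_t(x)$.
- *Local oracle* [15]. A query at $x$ returns the germ of $f$ at $x$. This determines the value and all derivatives there, without noise.

## 3 The Graduated Descent Algorithm with Estimated Gradient

Algorithm 1 is the scheme of [9] with a repetition schedule that removes its logarithmic factors. Put $\delta_j=2^{-j}/5$. At a point $y$, stage $j$ uses one of two unbiased estimates of $\nabla S_{\delta_j}f(y)$.

- With bandit feedback, $g=(d/\delta_j)(f(y+\delta_jv)+\xi)v$, where $v$ is uniform on the unit sphere [5, Lemma 2.1]. Set $G_j=\sqrt2\,d/\delta_j$.
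- With gradients, $g=\nabla f(y+\delta_jw)$, where $w$ is uniform in $\mathbb B$. Set $G_j=\min\{L,6\beta\delta_j\}$.

> **Algorithm 1: Graduated descent**
>
> **Input:** a number of stages $J$ and repetition counts $\nu_0,\dots,\nu_{J-1}$. Set $y_0=0$.
>
> For $j=0,\dots,J-1$:
> 1. Set $K_j=B(y_j,3\delta_j/2)$ and $n_j=\lceil576\,G_j^2/(\sigma\delta_j)^2\rceil$.
> 2. Make $\nu_j$ independent runs of gradient descent with the estimate $g$, projected onto $K_j$. Each starts at $y_j$ and takes $n_j$ steps, the $i$-th with step size $1/(\sigma i)$.
> 3. Let $y_{j+1}$ be an endpoint that has more than half of the endpoints within distance $\delta_j/6$. If there is none, set $y_{j+1}=y_j$.
>
> Output $y_J$ and play it in all remaining rounds.

**Lemma 1.** *Let $f\in\mathcal F(L,\beta)$. All queries lie in $\mathbb B$. There are a minimizer $x^*$ and events $E_0,\dots,E_J$ with $\Pr(E_0)=1$ and $\Pr(E_j\setminus E_{j+1})\le e^{-\nu_j/8}$ such that the following holds. On $E_j$, the output and all queries from stage $j$ onward are within $11\delta_j/2$ of $x^*$ and have excess loss at most $16\omega(\delta_j)$.*

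**Proof.** Choose minimizers with $\|x^*_{\delta_j}-x^*_{\delta_{j+1}}\|\le\delta_j/2$ for all $j\ge0$. They converge to a point $x^*$ with $\|x^*_{\delta_j}-x^*\|\le\delta_j$. This point minimizes $f$, because $S_\delta f\to f$ uniformly on $\mathbb B$.

Let $E_j=\{\|y_j-x^*_{\delta_j}\|\le3\delta_j/2\}$. Then $E_0$ holds. Summing the radii shows that all queries from stage $j$ onward, and the output, lie in $B(y_j,3\delta_j)$. This gives feasibility and the last sentence of the lemma.

On $E_j$ we have $x^*_{\delta_j}\in K_j\subset B(x^*_{\delta_j},3\delta_j)$ and $\mathbb E\|g\|^2\le G_j^2$. Let $e_i$ be the mean squared distance from the $i$-th iterate of a run to $x^*_{\delta_j}$. As in [17], strong convexity gives
$$e_{i+1}\le(1-2/i)e_i+G_j^2/(\sigma i)^2,$$
so $e_{i+1}\le G_j^2/(\sigma^2i)$ by induction. Each endpoint is therefore within $\delta_j/12$ of $x^*_{\delta_j}$ with probability at least $3/4$.

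By Hoeffding's inequality, more than half of the endpoints are this close, except with probability $e^{-\nu_j/8}$. In that case $\|y_{j+1}-x^*_{\delta_j}\|\le\delta_j/4$, which implies $E_{j+1}$. ∎

**Theorem 1.** *The following bounds hold on $\mathcal F(L,\beta)$.*

*(a) With stochastic bandit feedback and $T\ge d^2/\sigma^2$, Algorithm 1 has regret at most $CT\omega(\rho_T)$. Its output has expected excess loss at most $C\omega(\rho_T)$.*

*(b) For fixed $d$ and $\sigma$, regret $\tilde O(T^{3/4-3/(8d+12)})$ is attainable in the same model.*

*(c) With gradients, Algorithm 1 reaches excess loss $\varepsilon$ with probability at least $0.9$ using at most $CL^4/(\sigma\varepsilon)^2$ queries. If $\beta<\infty$ and $\Lambda=\log(L^2/(\beta\varepsilon))\ge2$, it uses at most $C(\beta/\sigma)^2\Lambda\log\Lambda$ queries.*

**Proof.** (a) Take $\nu_j=24(J-j)$, with $J\ge0$ the largest integer for which the stages fit into $T$ rounds. Any number $J'$ of stages needs at most $Cd^2/(\sigma^2\delta_{J'}^4)$ rounds, so maximality gives $\delta_J\le C\rho_T$. Comparison with the last stage shows that stage $J-i$ lasts at most $32i\,16^{-i}T$ rounds.

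Consider a round of stage $j$, counting the final rounds and the output as stage $J$. Either $E_j$ holds, or $E_{j'}\setminus E_{j'+1}$ holds for some $j'<j$. The latter event has probability at most $8^{-(J-j')}$. Since $\omega(2\delta)\le4\omega(\delta)$, the expected excess loss is at most
$$16\,\omega(\delta_J)\Big(4^{J-j}+\sum_{i\ge1}4^i8^{-i}\Big)\le32\cdot4^{J-j}\omega(\delta_J).$$
Summing over the rounds proves (a).

(b) Take $\nu_j=\lceil16\log T\rceil$ and $\delta_J\asymp T^{-(d+1)/(4d+6)}$. The stages take $o(T)$ rounds and cost regret $\tilde O(\delta_J^{-3})$. All the $E_j$ hold except with probability $JT^{-2}$.

Afterwards, run UCB on an $\eta$-net of $B(y_J,6\delta_J)$, where $\eta=T^{-(d+3)/(4d+6)}$. The net has $D=O((\delta_J/\eta)^d)$ points. With bounded gaps, UCB has regret $O(\sqrt{DT\log T}+D)$ against the best of them [12, Chapter 7]. Discretization costs at most $\eta T$. Each of $\delta_J^{-3}$, $\sqrt{DT}$ and $\eta T$ is of order $T^{(3d+3)/(4d+6)}$, which is the stated power.

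(c) Let $J$ be minimal with $16\omega(\delta_J)\le\varepsilon$, and take $\nu_j=\lceil32\log(J-j+1)\rceil$. The failure probability is at most $\sum_{i\ge2}i^{-4}<0.1$. If $J\ge1$, then $\delta_J\ge\varepsilon/(32L)$, and summing $\nu_jn_j\le C\nu_jL^2/(\sigma\delta_j)^2$ gives the first bound.

For the second bound, there are $O(\Lambda)$ stages with $\delta_j<L/\beta$, each costing $O((\beta/\sigma)^2\log\Lambda)$. The earlier stages cost at most $C(\beta/\sigma)^2\sum_{i\ge0}4^{-i}\log(C\Lambda+i)$ in total. ∎

## 4 Worst-Case Evaluations

We first build a family of hard instances and then treat the three feedback models in turn. From now on $d\ge2$.

### 4.1 The Hard Instances

The following criterion allows any nonnegative smooth perturbation away from the minimizer.

**Lemma 2.** *Let $F$ be smooth and $x^*\in\mathbb R^d$. Suppose that for every $\delta>0$ we can write $F=H+P$, with $H$ and $P$ smooth, so that*
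$$P\ge0,\qquad P=0\text{ on }B(x^*,5\delta),\qquad\nabla^2S_\delta H\succeq\tfrac32I,\qquad\|\nabla S_\delta H(x^*)\|\le\delta/2.$$
*Then $F$ is 1-nice on every closed convex set $K$ containing $x^*$.*

**Proof.** Let $y$ minimize $S_\delta H$ over $K$. Strong convexity and optimality give $\frac32\|x^*-y\|^2\le\langle\nabla S_\delta H(x^*),x^*-y\rangle$, so $\|y-x^*\|\le\delta/3$.

We have $S_\delta F\ge S_\delta H$, with equality on $B(x^*,4\delta)$. Hence $y$ is the unique minimizer of $S_\delta F$ over $K$, and $S_\delta F$ is 1-strongly convex on $B(y,3\delta)$. The minimizers at scales $\delta$ and $\delta/2$ are at most $\delta/3+\delta/6=\delta/2$ apart. ∎

**Cutoffs.** Fix a smooth nonincreasing function $\chi$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$, with $\chi(3-t)=1-\chi(t)$, $|\chi'|\le2$ and $|\chi''|\le6$. One is obtained by slightly compressing and mollifying the usual quintic step. In any dimension, put $\chi_r(y)=\chi(\|y\|/r)$. Then $\|\nabla\chi_r\|\le2/r$ and $\|\nabla^2\chi_r\|\le6/r^2$.

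The function $\mu(t)=2\int_0^t(1-\chi)$ is convex. It vanishes on $[0,1]$ and equals $2t-3$ for $t\ge2$.

Call a smooth function $W$ *negligible above scale $\delta'$* if
$$\|\nabla S_\delta W\|\le\frac{\delta'}{16}\quad\text{and}\quad\|\nabla^2S_\delta W\|\le\frac{\delta'}{16\delta}\qquad\text{everywhere, for all }\delta\ge\delta'.$$
In that case $\ell^2W(\cdot/\ell)$ is negligible above scale $\ell\delta'$.

**One level.** Write $x=(u,z)\in\mathbb R^k\times\mathbb R^m$, where $k=\lceil d/2\rceil$ and $m=\lfloor d/2\rfloor$. Given $\kappa>0$ and $\lambda\ge2$ with $\lambda^k\ge32\kappa$, set
$$r=41\lambda,\qquad a=12r\lambda,\qquad R=256a.$$
For $\theta\in\mathbb R^m$ with $\|\theta\|\le2a$, define
$$A(x)=-2\langle\theta,z\rangle\chi_R(x),\qquad M(x)=\kappa\mu(\|u\|),\qquad U(x)=\kappa\chi_2(u)\big(1-\chi_r(z-\theta)\big).$$
The term $A$ is a weak signal that moves the minimizer of $\|x\|^2$ to $(0,\theta)$. The term $M$ is a steep valley. The term $U$ fills in the valley, except for a well around $z=\theta$.

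A *mask* for $\theta$ is a smooth function $N$ with three properties. The zero function is an example.

- **(N1)** $N(x)=0$ unless $\|x\|\le2R$ and $\|z-\theta\|\ge2r$.
- **(N2)** $|N|\le\kappa/2$, $\|\nabla N\|\le\kappa$ and $\|\nabla^2N\|\le\kappa$.
- **(N3)** $N$ is negligible above scale $1/5$.

Direct differentiation gives
$$\|\nabla^2A\|\le\frac{32\|\theta\|}R\le\frac14,\qquad\|\nabla M\|,\|\nabla U\|,\|\nabla^2U\|\le2\kappa,\qquad\|\nabla^2M\|\le\frac{8\kappa}{\|u\|}\mathbf 1_{\|u\|\ge1}.\tag{1}$$
Since $\mu(\|u\|)+\chi_2(u)\ge1$, every mask satisfies
$$M+U+N\ge0\ \text{ everywhere},\qquad M+U+N\ge\kappa/2\ \text{ if }\|z-\theta\|\ge2r.\tag{2}$$

The key fact is that *$U$ is negligible above scale $8\lambda$*. The product of the unit balls of $\mathbb R^k$ and $\mathbb R^m$ lies in $\sqrt2\,\mathbb B$, so $V_kV_m/V_d\le2^k$. For $\delta\ge8\lambda$, the fraction of any ball of radius $\delta$ that lies in the tube $\|u\|\le4$ is therefore at most
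$$\frac{V_kV_m}{V_d}\Big(\frac4\delta\Big)^k\le\Big(\frac8\delta\Big)^k\le\frac1{32\kappa}\cdot\frac{8\lambda}\delta.$$
The function $U$ vanishes outside this tube, so the claim follows from (1).

**Nested levels.** Take pairs $(\theta_j,N^{(j)})$ for $j=0,\dots,J-1$, where $\|\theta_j\|\le2a$ and $N^{(j)}$ is a mask for $\theta_j$. Put
$$\ell_j=(4R)^{-j},\qquad c_0=0,\qquad c_{j+1}=c_j+\ell_j\theta_j,\qquad x^*=(0,c_J).$$
Obtain $A_j,M_j,U_j,N_j$ from the four functions of the $j$-th pair by the rescaling $W\mapsto\ell_j^2W((x-(0,c_j))/\ell_j)$. Define
$$Q(x)=\|x\|^2+\sum_jA_j(x),\qquad F=Q+\sum_j(M_j+U_j+N_j).$$
A point *hits level $j$* if $\|z-c_{j+1}\|\le4r\ell_j$. Otherwise it *misses* level $j$.

**Lemma 3.** *(a) If $x$ misses level $j$, then it misses all later levels, the germ of $F$ at $x$ does not depend on the later pairs, and $F(x)-\min F\ge\kappa\ell_j^2/2$.*

*(b) If $0<\rho\le1/(40a)$ and $40\kappa\sigma\le\min\{L/\rho,\beta\}$, then $f(x)=\sigma\rho^2F(x/\rho)$ belongs to $\mathcal F(L,\beta)$.*

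**Proof.** For $i>j$ we have $\|c_i-c_{j+1}\|\le4a\ell_{j+1}=\ell_j/256$ and $2R\ell_i\le\ell_j/2$. So $A_i$ and $N_i$ are supported in $B((0,c_{j+1}),\ell_j)$, a ball on which $A_j$ is affine and $N_j=0$. Moreover, if $\|z-c_{j+1}\|>\ell_j$, then $x$ misses level $i$ and $U_i(x)=\kappa\ell_i^2\chi_2(u/\ell_i)$. This proves the first two claims of (a).

It also shows that at each point at most one $\nabla^2A_j$ and at most one $\nabla^2N_j$ are nonzero. Hence
$$\|\nabla^2Q-2I\|\le\tfrac14.\tag{3}$$
Near $x^*$ we have $A_j=-2\ell_j\langle\theta_j,z-c_j\rangle$ for every $j$. Thus $\nabla Q(x^*)=0$ and $Q(x^*)=-\sum_j\ell_j^2\|\theta_j\|^2$. The terms $M_j,U_j,N_j$ vanish at $x^*$. By (2), $x^*$ is the unique minimizer of $F$, and the last claim of (a) holds.

*Niceness.* Fix $\delta>0$. Let $P$ be the sum of

- $M_j+U_j+N_j$ over the levels with $\delta<\ell_j/5$, and
- $U_j$ over the levels with $\ell_j/5\le\delta<8\lambda\ell_j$.

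Then $P\ge0$ by (2). On $B(x^*,5\delta)$, levels of either kind have $\|z-c_{j+1}\|\le(40\lambda+1)\ell_j\le r\ell_j$. Levels of the first kind also have $\|u\|<\ell_j$. So $P$ vanishes on this ball.

The remainder $H=F-P$ has three parts.

- By (3), $Q$ satisfies $\nabla^2S_\delta Q\succeq\frac74I$. Since also $\nabla Q(x^*)=0$ and $\mathbb Ew=0$, we get $\|\nabla S_\delta Q(x^*)\|\le\delta/4$.
- Each $M_j$ in $H$ is convex, and $\nabla S_\delta M_j(x^*)=0$ by symmetry.
- Each $N_j$ or $U_j$ in $H$ is negligible above a scale that is at most $\delta$. Within each of the two families these scales sum to at most $2\delta$. After smoothing, these terms contribute at most $1/4$ to the Hessian and $\delta/4$ to the gradient in total.

Lemma 2 applies. Since $\|\rho x^*\|\le4a\rho\le1/10$, the function $f$ is σ-nice on $\mathbb B$ and its minimizer lies in $\frac1{10}\mathbb B$.

*Regularity.* By (1), (3) and (N2), $\|\nabla F(x)\|\le\frac94\|x-x^*\|+10\kappa$. Hence $\|\nabla f\|\le\frac94\cdot\frac{11}{10}\sigma+L/4\le3L/4$ on $\mathbb B$. Together with $|f(\rho x^*)|\le\sigma/100$, this gives $|f|\le1$ on $\mathbb B$.

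By (1), the Hessians of the $M_j$ have total norm at most $16\kappa$. If $\nabla^2U_j\ne0$, then $\|u\|/\ell_j\in[2,4]$ or $\|z-c_J\|/\ell_j\in[r-1,2r+1]$. Each condition holds for at most one $j$. Thus $\|\nabla^2f\|\le\sigma(\frac94+16\kappa+4\kappa+\kappa)\le\beta$. ∎

The next lemma bounds the chance of finding a well.

**Lemma 4.** *Let $\theta\sim\mathcal N(0,a^2I/m)$. A procedure adaptively chooses finitely many vectors $\phi_i$ and observes $\langle\phi_i,\theta\rangle$ plus independent standard Gaussian noise. Suppose that always $\sum_i\|\phi_i\|^2\le m^2/a^2$. If it then lists $t$ points, the probability that one of them is within $4r$ of $\theta$ is at most $t\lambda^{-m}$.*

**Proof.** The posterior is Gaussian with precision $(m/a^2)I+\sum_i\phi_i\phi_i^\top$. This matrix has trace at most $2m^2/a^2$, hence determinant at most $(2m/a^2)^m$. The posterior density is therefore at most $(m/(\pi a^2))^{m/2}$. Since $V_m\le(2\pi e/m)^{m/2}$, a ball of radius $4r$ has posterior probability at most $(4\sqrt{2e}\,r/a)^m\le\lambda^{-m}$. A union bound finishes the proof. ∎

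### 4.2 Stochastic Bandit Feedback

**Theorem 2.** *Let $T\ge d^2/\sigma^2$ and let the noise be standard Gaussian. For every algorithm there is $f\in\mathcal F(L,\beta)$ such that, with probability at least $1/3$, all $T$ plays and the final output have excess loss at least*
$$c\,T^{-12/d}\,\omega(\rho_T).$$
*If the noise must lie in $[-1,1]$, the same holds with an extra factor $(\log T)^{-1/2}$.*

**Proof.** Let the noise be $\mathcal N(0,s^2)$ with $s\le1$. Use one level, the zero mask, and
$$\kappa=\frac{\min\{L/\rho_T,\beta\}}{40\sigma},\qquad\lambda=\max\{2,(8T)^{1/m}\},\qquad\rho=\frac{\sqrt s\,\rho_T}{64a}.$$
We have $\rho_T\le1$ and $32\kappa\le1/(\sigma\rho_T)=\rho_T\sqrt T/d\le\lambda^k$. So the construction is admissible, and Lemma 3(b) applies whenever $\|\theta\|\le2a$.

If $x/\rho$ misses the level, then
$$f(x)=f_0(x)+\langle\phi(x),\theta\rangle,\qquad\phi(x)=-2\sigma\rho\,\chi_R(x/\rho)\,z,\qquad\|\phi(x)\|\le4\sigma\rho^2R,$$
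where $f_0$ does not depend on $\theta$. Draw $\theta$ as in Lemma 4, and answer every play by this formula plus noise. Since
$$T\Big(\frac{4\sigma\rho^2R}s\Big)^2=\frac{d^2}{16a^2}\le\frac{m^2}{a^2},$$
the probability that some rescaled play or the rescaled output hits is at most $(T+1)\lambda^{-m}\le1/4$. Also $\Pr(\|\theta\|>2a)\le1/4$.

In the absence of a hit, this simulated run coincides with the run on $f$. So for some $\theta$ with $\|\theta\|\le2a$, all $T+1$ points miss with probability at least $1/2$. By Lemma 3(a), each of them then has excess loss at least
$$\sigma\rho^2\kappa/2\ge cs\,\omega(\rho_T)/\lambda^4\ge cs\,T^{-12/d}\omega(\rho_T),$$
where we used $m\ge d/3$.

Taking $s=1$ proves the first claim. For the second, take $s^2=1/(8\log T)$ and clip the noise to $[-1,1]$. Clipping changes the run with probability at most $2T^{-3}$. ∎

For $T\le e^d$ we have $T^{-12/d}\ge e^{-12}$. Theorems 1(a) and 2 then show that the minimax regret is $\Theta(T\omega(\rho_T))$, which is the formula in the introduction. They also show that the minimax optimization error is $\Theta(\omega(\rho_T))$. For $\beta=\infty$ this corresponds to $\Theta(d^2L^4/(\sigma^2\varepsilon^4))$ noisy values. Theorem 1(b) shows that some upper limit on $T$ in terms of $d$ is necessary.

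### 4.3 Adversarial Bandit Feedback

**Theorem 3.** *Fix $d\ge2$, $\sigma$ and $L$. As $T\to\infty$, the minimax regret against sequences in $\mathcal F(L,\infty)$ is $\tilde\Theta(T^{(d+1)/(d+2)})$.*

**Proof.** The upper bound holds for all bounded Lipschitz losses [11]. Run Exp3, whose regret on $D$ arms is $O(\sqrt{DT\log D})$ [1], on a net of mesh $T^{-1/(d+2)}$.

For the lower bound, fix $\tau=10^{-4}$ and a vector $e$ of length $1/10$. Put $\psi(x)=\frac{\tau^2}2\big(3+\mu(\|x\|^2/\tau^2)\big)$. Then $\psi\ge\max\{\|x\|^2,3\tau^2/2\}$. It equals $3\tau^2/2$ on $B(0,\tau)$ and $\|x\|^2$ outside $B(0,2\tau)$. For small $\eta$ and $B(p,2\eta)\subset B(0,\tau)$, let
$$g_p(x)=\psi(x)-\|x\|^2-\eta\chi_\eta(x-p),\qquad F_p^\pm(x)=\|x\mp e\|^2+g_p(x).$$
For $\eta\le\tau^2/2$, the function $g_p$ is nonnegative and supported in $B(0,2\tau)$.

Apply Lemma 2 with $x^*=\pm e$. For $\delta<1/100$ take $P=g_p$. For $\delta\ge1/100$ take $P=0$. This is valid for small $\eta$ because $d\ge2$ and
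$$\|\nabla^2S_\delta g_p\|\le18\Big(\frac{2\tau}\delta\Big)^d+\frac6\eta\Big(\frac{2\eta}\delta\Big)^d\le\frac12,\qquad\|\nabla S_\delta g_p\|\le3\tau+2\Big(\frac{2\eta}\delta\Big)^d\le\frac\delta2.$$
On $\mathbb B$ we also have $\|\nabla F^\pm_p\|\le5$ and $|\sigma F_p^\pm|\le1/2$. Thus $\sigma F_p^\pm+\xi\in\mathcal F(L,\infty)$ for every constant $|\xi|\le1/2$.

Let $f_t=\sigma F_p^{\zeta_t}+\xi_t$. The $\zeta_t$ are independent uniform signs. The $\xi_t$ are independent $\mathcal N(0,s^2)$ variables clipped to $[-\frac12,\frac12]$, with $s^2=1/(32\log T)$. The mean loss is
$$\sigma\big(\|e\|^2+\psi(x)-\eta\chi_\eta(x-p)\big).$$
Outside $B(p,2\eta)$ it exceeds its value at $p$ by at least $\sigma\eta$.

Reveal $\zeta_t$ after each round, and for the moment omit the clipping. Choose $D\ge(c/\eta)^d$ disjoint balls $B(p,2\eta)$. In the game without the term $\eta\chi_\eta$, some ball is visited at most $T/D$ times in expectation. The relative entropy from that game to the game with this $p$ is at most $(T/D)\sigma^2\eta^2/(2s^2)$. This is at most $1/8$ for $\eta=c(s^2/T)^{1/(d+2)}$.

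Clipping changes the run with probability at most $2T^{-3}$. By Pinsker's inequality, the expected number of visits to $B(p,2\eta)$ in the actual game is at most $T/D+T/4+2T^{-2}\le T/2$ for large $T$. The expected regret is therefore at least $\sigma\eta T/2$, and some realization of the sequence achieves this. ∎

### 4.4 Exact Derivatives of Every Order

Without observation noise, one gradient of $A$ reveals $\theta$. We prevent this with a random mask.

**Lemma 5.** *Let $\Gamma\ge5$, $d\ge C\log\Gamma$, $\kappa=\Gamma/40$ and $\lambda=2$. There are an integer $t\ge\Gamma^2/\log^C(\Gamma d)$ and a distribution on pairs $(\theta,N)$, with $\|\theta\|\le2a$ and $N$ a mask, that have the following property. For any algorithm that receives germs of $A+M+U+N$, the probability that one of its first $t$ queries has $\|z-\theta\|\le4r$ is at most $1/8$.*

**Proof.** Here $r,a,R$ are absolute constants. Put $n=\lceil C_1\log(\Gamma d)\rceil$ and $h=1/(10\sqrt d)$. The large constant $C_1$ is chosen in Step 3, and the constants $C$ in the proof do not depend on it. By the hypothesis on $d$ we may assume $m\ge n$, and then $2^k\ge32\kappa$. Split $z$ into blocks $z_b$ whose dimensions lie in $[n,2n)$.

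*Step 1: a partition of unity with small overlap.* In a block of dimension $p$, consider $p+1$ tilings by cubes of side $h$. For $i=0,\dots,p$, the $i$-th tiling has vertex set $\mathcal L_i^p$, where $\mathcal L_i=h\mathbb Z+ih/(p+1)$. Define
$$\Phi_i(y)=\prod_{l=1}^p\Big[1-\chi\Big(\frac{6(p+1)}h\operatorname{dist}(y_l,\mathcal L_i)\Big)\Big].$$
This function is smooth and vanishes near the faces of the $i$-th tiling. Each coordinate makes a factor smaller than 1 for at most one $i$. So at every point some $\Phi_i$ equals 1.

Identify each cube $\gamma$ with its center. For $\gamma$ in the $i$-th tiling, put $\pi_\gamma=\mathbf 1_\gamma\Phi_i/\sum_{i'}\Phi_{i'}$. These functions are smooth and sum to 1. Every point lies in at most $p+1\le2n$ of their supports. Their derivatives of order $q\le3$ have norm at most $n^Ch^{-q}$.

*Step 2: the random mask.* In each block keep the cubes that meet $\{\|z_b\|\le2R\}$. Give each such cube a scalar $\xi^0_\gamma$ and a vector $\xi_\gamma\in\mathbb R^p$, with all coordinates independent $\mathcal N(0,s^2)$. Draw $\theta$ independently as in Lemma 4, and set
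$$Z(z)=\sum_b\sum_\gamma\pi_\gamma(z_b)\big(h\xi_\gamma^0+\langle\xi_\gamma,z_b-\gamma\rangle\big),\qquad N(x)=-2\chi_R(x)\big(1-\chi_{2r}(z-\theta)\big)Z(z).$$
Property (N1) is immediate.

There are at most $4n^2d(4R/h+2)^{2n}\le e^{Cn^2}$ Gaussian coefficients. With probability at least $7/8$, all are bounded by $Cns$. On this event, the term of one block has $q$-th derivative at most $n^Csh^{1-q}$ for $0\le q\le3$.

Different blocks use different variables. Their gradients are therefore orthogonal, and the higher derivatives of $Z$ are block diagonal. Hence
$$|Z|,\ \|\nabla Z\|,\ \|\nabla^2Z\|\le n^Cs\sqrt d,\qquad\|\nabla^3Z\|\le n^Csd.$$
The cutoffs have derivatives up to order three bounded by absolute constants. Take $s=\kappa/(n^{C_2}\sqrt d)$ with $C_2$ a large absolute constant. On the same event we obtain (N2) and $\|\nabla^3N\|\le\kappa d$.

*Step 3: smoothing removes the mask.* For $\delta\ge4R$, (N1) and (N2) bound the first two derivatives of $S_\delta N$ by $\kappa(2R/\delta)^d$. For large $C_1$ this is at most $1/(80\delta)$, since $d\ge n$. To prove (N3), it remains to bound both derivatives by $1/(320R)$ when $1/5\le\delta\le4R$ and $\|x\|\le6R$. They vanish for larger $\|x\|$.

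Fix $\theta$, such a pair $(x,\delta)$, and a partial derivative $\partial$ of order one or two. Since $V_{i-1}/V_i\le\sqrt i$, a block of $x+\delta w$ of dimension $p$ has density at most $(\sqrt d/\delta)^p$. The probability $P_\gamma$ that it falls in the cube $\gamma$ therefore satisfies
$$P_\gamma\le(h\sqrt d/\delta)^p\le2^{-n},\qquad\sum_b\sum_\gamma P_\gamma\le2d.$$
The quantity $S_\delta\partial N(x)$ is a linear combination of the Gaussian coefficients. Each of the at most $2n$ coefficients of the cube $\gamma$ has weight at most $d^CP_\gamma$. So this quantity is a centered Gaussian with variance at most $\Gamma^2d^C2^{-n}$.

Take a net of the pairs $(x,\delta)$ with mesh $c/(\Gamma d)$. It has at most $e^{Cd^2}$ points. With probability at least $7/8$, both derivative norms are at most $\Gamma d^C2^{-n/2}$ on the whole net. Choose $C_1$ so that this is at most $1/(640R)$. On the event of Step 2, the bounds on $\nabla^2N$ and $\nabla^3N$ show that leaving the net adds at most $1/(640R)$. This proves (N3).

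Let $\mathcal G$ be the event that $\|\theta\|\le2a$ and $N$ is a mask. Then $\Pr(\mathcal G)\ge1-\frac14-\frac18-\frac18=\frac12$. The required distribution is the law of $(\theta,N)$ given $\mathcal G$.

*Step 4: a germ carries little information.* Work first without conditioning on $\mathcal G$. Near a point with $\|z-\theta\|>4r$, we have $U=\kappa\chi_2(u)$ and
$$A+N=-2\chi_R(x)\sum_b\sum_\gamma\pi_\gamma(z_b)\Big[\big(\langle\theta_b,\gamma\rangle+h\xi^0_\gamma\big)+\langle\theta_b+\xi_\gamma,\,z_b-\gamma\rangle\Big].\tag{4}$$
Answer every query using these formulas. The simulated and actual queries then agree up to and including the first hit.

For $\|x\|>2R$ the germ of (4) is zero. Otherwise it is determined by the quantities $\theta_b+\xi_\gamma$ and $\langle\theta_b,\gamma\rangle+h\xi_\gamma^0$ for at most $2n$ cubes in each block. These are Gaussian linear measurements of $\theta$. We take them when a cube is first needed and reuse them afterwards.

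Each such cube has $\|\gamma\|^2\le2\|z_b\|^2+ph^2$. After normalizing the noise, one query adds at most
$$\frac{2n}{s^2}\Big(2m+\frac{2\|z\|^2}{h^2}\Big)\le\frac{Cnd}{s^2}\le\frac{n^Cd^2}{\Gamma^2}$$
to the sum $\sum_i\|\phi_i\|^2$ of Lemma 4. Its budget therefore permits $t-1=\lfloor\Gamma^2/n^C\rfloor$ answers, which determine the first $t$ queries. The probability of a hit is at most $t2^{-m}\le2\Gamma^22^{-n}\le1/16$. Conditioning on $\mathcal G$ at most doubles it. ∎

**Theorem 4.** *Consider a randomized algorithm with a local oracle that, for every $f\in\mathcal F(L,\beta)$, outputs a point of excess loss at most $\varepsilon$ with probability at least $1/2$.*

*(a) Suppose $\beta<\infty$, $\varepsilon\le cL^2/\beta$ and $d\ge C\log\Gamma$, where $\Gamma=\beta/\sigma$. Then its worst-case number of queries is at least*
$$\frac{c\,\Gamma^2}{\log^C(\Gamma d)}\,\log\frac{L^2}{\beta\varepsilon}.$$

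*(b) Suppose $\beta=\infty$, $\varepsilon\le cL$ and $d\ge C\log\Gamma$, where $\Gamma=L^2/(\sigma\varepsilon)$. Then this number is at least $c\,\Gamma^2/\log^C(\Gamma d)$.*

**Proof.** (a) Take $\kappa=\Gamma/40$, $\lambda=2$ and $\rho=L/(40a\beta)$. Let $J$ be the largest integer with $\sigma\rho^2\kappa\ell_{J-1}^2/2>\varepsilon$. The quantity $\sigma\rho^2\kappa$ is an absolute constant times $L^2/\beta$. So $J\ge1$ and $J\ge c\log(L^2/(\beta\varepsilon))$.

Draw the $J$ pairs independently from Lemma 5. By Lemma 3, the resulting $f$ lies in $\mathcal F(L,\beta)$, and a successful output must hit level $J-1$ after rescaling.

Count the output as one more query. Let $t_j$ be the index of the first query that hits level $j$, and put $t_{-1}=1$. These indices are nondecreasing. Call level $j$ *fast* if $t_{j-1}<\infty$ and $t_j<t_{j-1}+t$, with $t$ from Lemma 5.

Condition on the algorithm's random seed and on the pairs before level $j$. By Lemma 3(a), these determine all queries up to and including query $t_{j-1}$. From then until level $j$ is hit, each answer is a known germ plus the germ of the level-$j$ terms. By Lemma 5, level $j$ is fast with probability at most $1/8$.

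By Markov's inequality, with probability at least $3/4$ at most half of the levels are fast. In that case $t_{J-1}\ge1+tJ/2$. An algorithm with fewer than $tJ/2$ queries thus succeeds with probability at most $1/4$ on average over the instances.

(b) Apply (a) to the subclass $\mathcal F(L,\beta')$ with $\beta'=cL^2/\varepsilon\ge L$. ∎

These bounds match Theorem 1(c) up to powers of $\log(\Gamma d)$ and, in the smooth case, a factor $\log\Lambda$. The hard functions are infinitely differentiable, so every higher-order method is well defined on them.

## 5 Related Work

Bandit convex optimization began with [5, 11]. Polynomial-time $\sqrt T$ regret was obtained in [3]. Newton-type methods were developed in [6, 20], and Bakhtiari et al. [2] reached $\tilde O(d^{3/2}\sqrt T)$. Hu et al. [10] proved lower bounds for methods that access convex losses only through biased, noisy gradient estimates. Theorem 2 instead enlarges the class of losses and places no restriction on the method.

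The closest work is that of Hazan et al. [9] and Liu et al. [13]. The class and the stage structure of Algorithm 1 come from [9]. Sato and Iiduka [18] study a modified class and other smoothing schedules. We know of no earlier lower bound for σ-nice functions beyond those inherited from strongly convex functions, such as Shamir's $\Omega(d\sqrt T)$ [19].

For smooth strongly convex functions, $O(\sqrt{\beta/\sigma}\log(1/\varepsilon))$ gradients suffice [16]. Guille-Escuret et al. [7] proved a quadratic dependence on the condition number for first-order methods under a restricted secant inequality. That is a different class and a weaker oracle than in Theorem 4.

Several ingredients are borrowed. A localized perturbation of a quadratic, like our term $A$, is the standard hard instance for noisy strongly convex optimization [19]. The version with a radial cutoff also appears in [14]. The testing argument in Theorem 3 is the usual one for continuum-armed bandits [11]. Diagonally shifted grids are a classical device (see [4]), and the majority rule in Algorithm 1 goes back to [15]. The new ingredients are the filled valley, the mask, and the proof that both can be nested while preserving σ-niceness at every scale.

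## 6 Conclusions

We determined the minimax regret of stochastic bandits with σ-nice losses, up to constants, for horizons up to exponential in the dimension. We also determined the adversarial regret and the local-oracle complexity up to logarithmic factors. For a fixed loss in at least logarithmic dimension, graduated first-order descent is optimal, and neither estimated nor exact curvature improves it by more than logarithmic factors. A worst-case advantage for Newton steps therefore requires structure beyond σ-niceness, such as convexity.

Two questions remain open. In fixed dimension, our bounds place the stochastic regret exponent for Lipschitz losses only between $3/4-12/d$ and $3/4-3/(8d+12)$. For bounded σ-nice losses without a Lipschitz assumption, our lower bounds apply, but we have no matching upper bound.
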